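# Local Intrinsic Dimension from Noise of Arbitrary Shape

Claude

*Autonomous unpublished manuscript*

## Abstract

The LIDL and FLIPD estimators read the local dimension of data from its density after adding a little isotropic Gaussian noise. We extend the estimate behind them to noise whose shape is arbitrary and may degenerate as it shrinks. We show that the perturbed density at a data point is asymptotic to the data density times the density at zero of the normal component of the noise. On a real-analytic manifold this holds in probability, uniformly over all centred log-concave noise laws, with no bound on the condition number. On a $C^k$ manifold it holds when the smallest noise scale is at least a constant times the $k$-th power of the largest, and this threshold is sharp. We also prove versions at every point and at almost every point, with sharp exponents.

## 1. Introduction

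We study the local intrinsic dimension (LID) of data on a $d$-dimensional submanifold $S\subset\mathbb R^D$. Let $\rho_\delta$ be the density of the data after adding $\mathcal N(0,\delta^2\mathrm{Id})$ noise. Tempczyk et al. (2022) proved the *core estimate*
$$\log\rho_\delta(x)=(d-D)\log\delta+O(1),\qquad x\in S, \tag{1}$$
and based the LIDL algorithm on it. Later work established the differentiated form used by FLIPD (Kamkari et al., 2024; Leung et al., 2025) and finer expansions (Seo et al., 2026; Brosse and Dalalyan, 2026). These results concern isotropic noise, which leaves two challenges.

The first is the law of the noise. Leung et al. (2025) treat Gaussian noise and uniform noise on a ball, and ask for conditions on other laws under which the dimension is still recovered.

The second, and harder, is its shape. Features may have very different scales, and diffusion models may use matrix-valued noise schedules (Pang et al., 2026). Let $\delta_+$ and $\delta_-$ be the largest and smallest scales of the noise. The usual proofs replace $S$ by its tangent plane, with an error of order $\delta_+^2$. Once $\delta_-\ll\delta_+^2$, this error exceeds the thickness of the noise, and the tangent plane can give the wrong answer even on a parabola.

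We show that at typical points it nevertheless gives the right answer, far beyond this barrier. Let $p$ be the data density on $S$, let $\rho$ be the perturbed density, and let $\tau(x)$ be the density at $0$ of the component of the noise normal to $S$ at $x$. Theorem 2.1 states that
$$\rho(x)/\tau(x)\longrightarrow p(x)\qquad\text{as }\delta_+\to0 \tag{2}$$
in each of the following cases.

| Convergence | Manifold | Condition on the noise |
|---|---|---|
| at every continuity point of $p$ | $C^1$ | $\delta_+/\delta_-$ bounded |
| at every continuity point of $p$ | $C^{1,\alpha}$, $0<\alpha\le1$ | $\delta_+^{1+\alpha}=o(\delta_-)$ |
| in probability | $C^k$ | $\delta_-\ge c\,\delta_+^k$ |
| in probability | real-analytic | none |
| almost everywhere | $C^s$ | nested, $\delta_-\ge c\,\delta_+^\kappa$ with $\kappa<s$ |

For isotropic Gaussian noise $\tau=(2\pi\delta^2)^{(d-D)/2}$, so the first row gives (1). In the last three rows $p$ need only be integrable, and the data may have other components that cross $S$ or accumulate on it.

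**Contributions.** Our main contribution is the last three rows, which allow the principal axes of the noise to rotate as it shrinks. We prove that the exponents in the table cannot be raised, that analytic cannot be replaced by $C^\infty$, and that nesting cannot be dropped. We deduce that LIDL and FLIPD remain correct for such noise, and we give conditions on the noise law that answer the question of Leung et al.

## 2. Method

In this section we fix the setting, prove the estimate, and apply it to LID estimation.

### 2.1 The formal setting

Let $S\subset\mathbb R^D$ be an embedded $C^1$ submanifold of dimension $1\le d\le D$, with volume measure $\sigma$ and linear tangent spaces $T_x$. Let $\mu$ be any Borel probability measure on $\mathbb R^D$, with Lebesgue decomposition $\mu=p\sigma+\mu_\perp$. For $s=k+\alpha$ with $0\le\alpha<1$, the class $C^s$ means $C^{k,\alpha}$, or $C^k$ if $\alpha=0$.

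The noise is $AZ$, where $A$ is an invertible matrix and $Z$ has density $K$. Let $\delta_+$ and $\delta_-$ be the extreme singular values of $A$. Put $|v|_A=|A^{-1}v|$ and $E_A=\{|v|_A\le1\}$, so that $|v|/\delta_+\le|v|_A\le|v|/\delta_-$. The two quantities in (2) are
$$\rho_A(x)=\frac1{|\det A|}\int K(A^{-1}(x-y))\,d\mu(y),\qquad \tau_A(x)=\frac1{|\det A|}\int_{T_x}K(A^{-1}v)\,dv .$$

**Definition 2.1.** A family $\mathcal K$ of Borel functions on $\mathbb R^D$ is *tame* if $|K(z)|\le C(1+|z|)^{-m}$ for all $K\in\mathcal K$, with fixed $C$ and $m>D$, and
$$\omega(\epsilon):=\sup_{K,V}\int_V\ \sup_{|z'-z|\le\epsilon|z|}|K(z')-K(z)|\,dz\longrightarrow0\quad\text{as }\epsilon\to0 .$$
Here $V$ ranges over the $d$-dimensional linear subspaces. A tame family of probability densities is *admissible* if $\inf_{K,V}\int_VK>0$.

Any finite family of continuous functions with this decay is tame. In particular, a continuous density with this decay and with $K(0)>0$ is admissible.

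Fix a tame family $\mathcal K$. Put $V_x=A^{-1}T_x$, and let $J_A(x)\ge\delta_-^d$ be the factor by which $A\colon V_x\to T_x$ multiplies $d$-volume. We will bound
$$\Delta_A(x)=\sup_{K\in\mathcal K}\Big|\frac1{J_A(x)}\int K(A^{-1}(x-y))\,d\mu(y)-p(x)\int_{V_x}K\Big| .$$
For an admissible family,
$$|\rho_A(x)/\tau_A(x)-p(x)|\le C\Delta_A(x)\quad\text{for all }K\in\mathcal K .$$

A *patch* is a set $Q=f([0,1]^d)$, where $f$ parametrizes an open subset of $S$, is as regular as $S$, and is defined on an open box containing $[-1,2]^d$. Countably many patches cover $S$. We write $\chi_k$ for the modulus of continuity of $D^kf$ on $[-1,2]^d$.

Constants $C,c>0$ may depend on the dimensions, $\mathcal K$, the patch and the constants in the hypotheses, but never on $A$. We use outer measure where measurability is not evident, and $\|\nu\|$ is the total mass of $\nu$.

### 2.2 The core estimate

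The theorem needs seven lemmas. The first covers all centred log-concave noise, since such noise with covariance $\Sigma$ equals $\Sigma^{1/2}Z$ with $Z$ of identity covariance.

**Lemma 2.1.** *The log-concave densities with mean zero and identity covariance form an admissible family, for every $m>D$.*

*Proof.* These densities satisfy $K(z)\le Ce^{-c|z|}$, and $K(z)\ge c$ for $|z|\le c$, with constants depending only on $D$ (Lovász and Vempala, 2007; Kim and Samworth, 2016). It remains to bound $\omega$.

Let $0<\theta<1/2$, $\beta=(C/c)^\theta$ and $|z'-z|\le c\theta$. Write
$$z'=(1-\theta)\tfrac z{1-\theta}+\theta w,\qquad(1-\theta)z=(1-\theta)z'+\theta w',$$
where $|w|,|w'|\le c$. Log-concavity gives
$$\beta^{-1}K\big(z/(1-\theta)\big)\le K(z')\le\beta K\big((1-\theta)z\big).$$
These bounds also hold for $z'=z$. Their difference has integral $\big(\beta(1-\theta)^{-d}-\beta^{-1}(1-\theta)^d\big)\int_VK=O(\theta)$ over $V$. Splitting at $|z|=R$ and taking $\theta=\epsilon R/c$ gives $\omega(\epsilon)\le C(\epsilon R+R^{d-m})$. Take $R=\epsilon^{-1/2}$. ∎

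**Definition 2.2.** Let $0<\epsilon\le1/4$. A point $x\in S$ is *$(\epsilon,R)$-flat for $A$* if there is an injective $C^1$ map $\Phi\colon\{v\in T_x:|v|_A<2R\}\to S$ such that:

- its Jacobian lies in $[1-\epsilon,1+\epsilon]$;
- $|\Phi(v)-x-v|_A\le\epsilon|v|_A$;
- its image contains $S\cap(x+RE_A)$.

Flatness is preserved when $\epsilon$ increases or $R$ decreases. For a measure $\nu$, split the integral
$$\frac1{J_A(x)}\int(1+|x-y|_A)^{-m}\,d\nu(y)=\operatorname{Near}\nu(x)+\operatorname{Far}\nu(x)$$
into the parts over $|x-y|_A\le R$ and $|x-y|_A>R$. Both depend on $A$ and $R$.

**Lemma 2.2.** *Let $x$ be $(\epsilon,R)$-flat with $R\ge1$, and put $e=\epsilon+\omega(\epsilon)+R^{d-m}$. Then*
$$cr^dJ_A(x)\le\sigma(x+rE_A)\le Cr^dJ_A(x)\qquad(0<r\le R), \tag{3}$$
$$\Big|\frac1{J_A(x)}\int_{x+RE_A}K(A^{-1}(x-y))\,d\sigma(y)-\int_{V_x}K\Big|\le Ce\qquad(K\in\mathcal K). \tag{4}$$
*Consequently $\operatorname{Near}\sigma(x)\le C$, and*
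$$\Delta_A(x)\le C\Big(p(x)\,e+\operatorname{Near}|\mu-p(x)\sigma|\,(x)+\operatorname{Far}\mu(x)\Big). \tag{5}$$

*Proof.* The set $S\cap(x+rE_A)$ lies between $\Phi(T_x\cap\frac r2E_A)$ and $\Phi(T_x\cap\frac{4r}3E_A)$, which gives (3).

For (4), substitute $y=\Phi(v)$ and $z=-A^{-1}v$. The domain of integration in $V_x$ then contains $\{|z|\le R/2\}$. The integrand is $K(z')$, with $|z'-z|\le\epsilon|z|$, times a factor in $[1-\epsilon,1+\epsilon]$. Definition 2.1 now gives (4).

Summing (3) over dyadic $r$ bounds $\operatorname{Near}\sigma$. For (5), write $\mu=p(x)\sigma+(\mu-p(x)\sigma)$ on $x+RE_A$ and use the decay of $K$. ∎

The main task is to find flat points. The map $A^{-1}f$ may be very far from linear on the relevant scale. We therefore control the wedge products of the differentials of its components, and not its derivative. The next lemma shows that this is enough to exclude nearby parallel sheets.

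**Lemma 2.3.** *Let $G$ be a $C^1$ map from a neighborhood of $[-1,1]^d$ to $\mathbb R^d$, and let $\epsilon=1/(10\sqrt d)$. Suppose that at every point of the cube and for every $j\le d$,*
$$dG_1(h)=\dots=dG_j(h)=0\quad\Longrightarrow\quad|h_i|\le\epsilon|h|\ \text{ for all }i\le j .$$
*Then $G$ is injective on $[-\frac12,\frac12]^d$.*

*Proof.* Fix $v\in[-\frac12,\frac12]^d$ and let $M_j=\{y\in[-1,1]^d:G_i(y)=G_i(v)\text{ for }i\le j\}$. We show by induction that $M_j$ is a $C^1$ graph $\{(\psi(z),z):z\in[-1,1]^{d-j}\}$. This is trivial for $j=0$, and for $j=d$ it says that $M_d=\{v\}$.

Given the claim for $j<d$, put $g(z)=G_{j+1}(\psi(z),z)$. If $dg(\zeta)=0$, then $h=(D\psi\,\zeta,\zeta)$ is annihilated by $dG_1,\dots,dG_{j+1}$. Hence $|h|\le2|\zeta|$ and $|\zeta_1|\le2\epsilon|\zeta|$. So $dg$ never vanishes on the convex cone $\Gamma=\{\zeta_1>2\epsilon|\zeta|\}$. By connectedness it has one sign there throughout the cube, say positive.

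Let $z^0$ be the base point of $v$, and let $z'\in[-1,1]^{d-j-1}$. The vectors $(1,z')-z^0$ and $z^0-(-1,z')$ have first coordinate at least $1/2$ and norm at most $2\sqrt d$, so they lie in $\Gamma$. Therefore $g(-1,z')<g(z^0)<g(1,z')$. Since $\partial_1g>0$, the equation $g(z_1,z')=g(z^0)$ has exactly one solution $z_1$. It is $C^1$ in $z'$ by the implicit function theorem. ∎

**Lemma 2.4.** *Let $Q=f([0,1]^d)$ be a patch, $F=A^{-1}f$ and $u\in[0,1]^d$. Let $\epsilon,\eta>0$ be smaller than a constant of the patch. Suppose $P\colon B(u,\eta)\to\mathbb R^D$ is $C^1$, and put $w_I=\bigwedge_{i\in I}dP_i$ for $I\subset\{1,\dots,D\}$ with $1\le|I|\le d$. Assume that for all such $I$ and all $y\in B(u,\eta)$,*
$$\|DF(y)-DP(y)\|\le\epsilon/\delta_+, \tag{6}$$
$$|w_I(y)-w_I(u)|\le\epsilon|w_I(u)|. \tag{7}$$
*Then $f(u)$ is $\big(C(\epsilon+\chi_1(\eta)),\,c\eta/\delta_+\big)$-flat for $A$.*

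*Proof. Choice of coordinates.* We have $|DF\,h|\ge c|h|/\delta_+$, and by (6) the same holds for $P$. Choose $I$ with $|I|=d$ maximizing $|w_I(u)|$. Let $G=(F_i)_{i\in I}$ and $H=(P_i)_{i\in I}$.

By Cramer's rule, each entry of $DP\,DH^{-1}$ is zero or a ratio $\pm w_{I'}/w_I$ with $|I'|=d$. By (7) and maximality, this matrix is bounded and varies by $O(\epsilon)$ on the ball. It follows that $\|DH^{-1}\|\le C\delta_+$. So (6) yields both factorizations
$$DG=(\mathrm{Id}+O(\epsilon))\,DH=DH\,(\mathrm{Id}+O(\epsilon)). \tag{8}$$
The first gives $DF\,DG^{-1}=DP\,DH^{-1}+O(\epsilon)$. Hence, on the ball,
$$\|DG^{-1}\|\le C\delta_+,\qquad\frac{\det DG(y)}{\det DG(u)}=1+O(\epsilon),\qquad(DF\,DG^{-1})(y)=(DF\,DG^{-1})(u)+O(\epsilon). \tag{9}$$

*Injectivity.* Let $L_j(y)$ be the common kernel of $dH_1,\dots,dH_j$ at $y$, and let $w=dH_1\wedge\dots\wedge dH_j$. For the interior product $\iota_h$ we have $|\iota_hw(u)|=|w(u)|\operatorname{dist}(h,L_j(u))$. If $h\in L_j(y)$, then $\iota_hw(y)=0$, so (7) gives $\operatorname{dist}(h,L_j(u))\le\epsilon|h|$.

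By the second factorization in (8), every $h$ annihilated by $dG_1,\dots,dG_j$ at $y$ is therefore within $C\epsilon|h|$ of $L_j(u)$. Choose an orthonormal basis with $L_j(u)=\operatorname{span}(e_{j+1},\dots,e_d)$ for all $j$. Apply Lemma 2.3 to the cube of half-side $\eta/(2\sqrt d)$ centred at $u$. It shows that $G$ is injective on $B_0=B(u,\eta/(4\sqrt d))$.

*Linearization.* A solution of $\dot y=DG(y)^{-1}\zeta$, $y(0)=u$, has speed at most $C\delta_+|\zeta|$ and satisfies $G(y(t))=G(u)+t\zeta$. So $G(B_0)$ contains a ball of radius $c_2\eta/\delta_+$ about $G(u)$. On the convex set $\Omega=\{h:|DG(u)h|<c_2\eta/\delta_+\}$ define
$$\Theta(h)=(G|_{B_0})^{-1}\big(G(u)+DG(u)h\big).$$
By (9), $\det D\Theta=1+O(\epsilon)$. Also $D(F\circ\Theta)=(DF\,DG^{-1})(\Theta)\,DG(u)$. Integrating this along $[0,h]$ and using (9) gives
$$|F(\Theta h)-F(u)-DF(u)h|\le C\epsilon|DG(u)h|\le C\epsilon|DF(u)h|\qquad(h\in\Omega). \tag{10}$$

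For $v=Df(u)h$ put $\Phi(v)=f(\Theta h)$, and let $R=c\eta/\delta_+$ with $c$ small. Since $|v|_A=|DF(u)h|\ge|DG(u)h|$, the map $\Phi$ is defined and injective on $\{|v|_A<2R\}$. Its Jacobian is $1+O(\epsilon+\chi_1(\eta))$, and (10) is the required error bound.

Finally, let $y\in S$ with $|y-f(u)|_A\le R$. Then $|y-f(u)|\le c\eta$. As $S$ is embedded and $Q$ is compact, $y=f(u')$ with $u'\in B_0$ if $c$ is small. Since $|G(u')-G(u)|\le R$, we have $u'=\Theta h$ for some $h\in\Omega$. By (10), $|DF(u)h|\le\frac43R$. So $y$ lies in the image of $\Phi$. ∎

**Lemma 2.5.** *Let $Q$ be a patch and $c_1>0$.*

(i) *Suppose $S$ is real-analytic, or $S$ is $C^k$ and $\delta_-\ge c_1\delta_+^k$. For fixed $\epsilon$ and $R$, the points of $Q$ are $(\epsilon,R)$-flat for $A$ outside a Borel set whose measure tends to $0$ as $\delta_+\to0$, uniformly in $A$.*

(ii) *Suppose $S$ is $C^s$ and $\delta_-\ge c_1\delta_+^\kappa$, where $1\le\kappa<s<\infty$. There is $\gamma\in(0,1)$ such that, for small $\delta_+$, the points of $Q$ are $(\delta_+^\gamma,\delta_+^{-\gamma})$-flat for $A$ outside a Borel set of measure at most $\delta_+^\gamma$.*

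*Proof.* Let $\mathcal W$ be a finite-dimensional space of vector-valued analytic functions on an open box containing $[-1,2]^d$. Give it the norm $\|w\|=\max_{[0,1]^d}|w|$, and put
$$\beta(t)=\sup_{w\in\mathcal W\setminus\{0\}}\operatorname{vol}\{u\in[0,1]^d:|w(u)|\le t\|w\|\}.$$
Then $\beta(t)\to0$ as $t\to0$, because the unit sphere of $\mathcal W$ is compact and a nonzero analytic function vanishes only on a null set.

For polynomials of degree at most $n$ we have $\beta(t)\le Ct^{1/n}$. This follows from the inequality $\sup_{[0,1]^d}|w|\le(4d/\operatorname{vol}Y)^n\sup_Y|w|$ for real polynomials and measurable $Y\subset[0,1]^d$ (Brudnyi and Ganzburg, 1973), applied to the largest component.

By equivalence of norms, $\|Dw\|\le C\|w\|$ on $[-1,2]^d$. So for $\theta\le1$, each $w\in\mathcal W$ satisfies
$$|w(y)-w(u)|\le\epsilon|w(u)|\quad\text{for all }y\in B(u,\theta), \tag{11}$$
unless $u$ lies in a closed set of measure at most $\beta(C\theta/\epsilon)$.

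*Analytic case.* Take $P=A^{-1}f$, so that (6) is trivial. Whatever $A$ is, each $w_I$ lies in the fixed finite-dimensional space spanned by the forms $df_{i_1}\wedge\dots\wedge df_{i_j}$. By (11) and Lemma 2.4, the points of $Q$ are $(C(\epsilon+\chi_1(\theta)),c\theta/\delta_+)$-flat outside a set of measure $C\beta(C\theta/\epsilon)$. Choose $\epsilon$ small, then $\theta$ small, and let $\delta_+\to0$.

*Finite smoothness.* Let $k=\lfloor s\rfloor$ in case (ii). Divide $[0,1]^d$ into cubes of side $\ell$. On each, take $P=A^{-1}f_\ell$, where $f_\ell$ is the Taylor polynomial of $f$ of degree $k$ at a corner. On the tripled cube, $\|Df-Df_\ell\|\le C\ell^{k-1}\chi_k(\ell)$. So (6) holds there provided that
$$C\ell^{k-1}\chi_k(\ell)\,\delta_+/\delta_-\le\epsilon. \tag{12}$$
The forms $w_I$ are polynomials of degree at most $n=dk$. Rescale each cube to unit size and apply (11), then use Lemma 2.4 with $\eta=\theta\ell$. Under (12), the points of $Q$ are
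$$\big(C(\epsilon+\chi_1(\ell)),\ c\theta\ell/\delta_+\big)\text{-flat outside a set of measure }C(\theta/\epsilon)^{1/n}.$$

For (i), choose $\epsilon$ small, then $\theta$ small, then $M$ large, and take $M\delta_+\le\ell\le2M\delta_+$. The left side of (12) is at most $CM^{k-1}\chi_k(\ell)$, which tends to $0$ with $\delta_+$.

For (ii), take $\epsilon=\delta_+^a$, $\theta=\delta_+^{2a}$ and $\ell$ comparable to $\delta_+^{1-3a}$. The left side of (12) is at most $C\delta_+^{(1-3a)(s-1)+1-\kappa}$. Since $s>\kappa$, (12) holds if $a>0$ is small and $\delta_+$ is small. The flatness radius is $c\delta_+^{-a}$, the exceptional measure is at most $C\delta_+^{a/n}$, and $\chi_1(\ell)\le C\ell^{\min(1,s-1)}$. Any sufficiently small $\gamma$ works. ∎

The last two lemmas control the irregular part of the data and the tails of the noise.

**Lemma 2.6.** *Let $Q'\subset Q$ be a Borel set of points that are $(\frac14,1)$-flat for $A$. For $R\ge1$ and every finite measure $\nu$,*
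$$\int_{Q'}\operatorname{Near}\nu\,d\sigma\le C\|\nu\|,\qquad\int_{Q'}\operatorname{Far}\nu\,d\sigma\le CR^{D-m}\|\nu\| .$$

*Proof.* Let $\lambda=\sigma|_Q$. By (3), $1/J_A(x)\le C/\lambda(x+E_A)$ on $Q'$. For $r\ge1$, any translate of $rE_A$ is a union of at most $Cr^D$ Borel sets $W$ of $|\cdot|_A$-diameter at most $1$. Each satisfies $\int_Wd\lambda(x)/\lambda(x+E_A)\le1$. Fubini's theorem gives
$$\int_{Q'}\frac{\nu(x+rE_A)}{J_A(x)}\,d\sigma(x)\le Cr^D\|\nu\| .$$
Sum over dyadic $r$, using $m>D$. ∎

**Lemma 2.7.** *Let $E_{A_1}\supset E_{A_2}\supset\cdots$ and $R_j\ge1$. Suppose every point of $Q'\subset Q$ is $(\frac14,4R_j)$-flat for $A_j$, for every $j$. Write $\operatorname{Near}_j$ for the operator defined by $A_j$ and $R_j$. Then*
$$\sigma\{x\in Q':\sup_j\operatorname{Near}_j\nu(x)>t\}\le C\|\nu\|/t .$$

*Proof.* Write $E_j=E_{A_j}$. For $r\ge1$ let
$$M_r(x)=\sup_{j:\,r\le2R_j}\frac{\nu(x+rE_j)}{\sigma(x+rE_j)} .$$
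For each $x\in Q'$ with $M_r(x)>t$, choose an index $j(x)$ at which the ratio exceeds $t$. For $j=1,2,\dots$ in turn, select a maximal disjoint collection of the sets $x+rE_j$ with $j(x)=j$ that avoid all sets selected earlier. This gives countably many disjoint sets.

By nesting, their doubles cover $\{x\in Q':M_r(x)>t\}$. By (3), doubling multiplies their $\sigma$-measure by at most $C$. Hence $\sigma\{x\in Q':M_r(x)>t\}\le C\|\nu\|/t$.

Again by (3), $\operatorname{Near}_j\nu\le C\sum_{i\ge0}2^{i(d-m)}M_{2^i}$ on $Q'$. Apply the preceding bound to $M_{2^i}$ at level $c\,t\,2^{i(m-d)/2}$ and sum over $i$. ∎

Call a set of matrices *nested* if its ellipsoids $E_A$ are totally ordered by inclusion. For example, the covariances $\Sigma_t=\int_0^tB_rB_r^\top dr$ of any process $dY_t=B_t\,dW_t$ with deterministic $B_t$ give a nested set $\{\Sigma_t^{1/2}\}$, provided they are invertible.

**Theorem 2.1 (The core estimate for noise of arbitrary shape).** *Let $\mathcal K$ be tame, and let $A$ range over a set of invertible matrices. All limits are taken as $\delta_+\to0$.*

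(a) **Every point.** *Let $x\in S$ and $m>2d$, and suppose $\mu=p\sigma$ on a neighborhood of $x$ in $\mathbb R^D$. Assume that $\delta_+/\delta_-$ is bounded, or that $S$ is $C^{1,\alpha}$ with $0<\alpha\le1$ and $\delta_+^{1+\alpha}/\delta_-\to0$. If $p$ is continuous at $x$, then $\Delta_A(x)\to0$. If $p$ is only bounded near $x$ and $K$ is admissible, then all limit points of $\rho_A(x)/\tau_A(x)$ lie between $\liminf_{y\to x}p(y)$ and $\limsup_{y\to x}p(y)$.*

(b) **In probability.** *Assume that $S$ is real-analytic, or that $S$ is $C^k$ and $\delta_-\ge c_1\delta_+^k$. Then for every $t>0$, uniformly in $A$,*
$$(p\sigma)\{x\in S:\Delta_A(x)>t\}\to0 .$$

(c) **Almost everywhere.** *Assume that $S$ is $C^s$, that the matrices are nested, and that $\delta_-\ge c_1\delta_+^\kappa$ with $1\le\kappa<s<\infty$. Then $\Delta_A(x)\to0$ for $\sigma$-almost every $x\in S$.*

*In particular, $\rho_A/\tau_A\to p$ in the corresponding sense, uniformly over any admissible family, such as that of Lemma 2.1.*

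*Proof. Part (a).* Within some distance $r_0$ of $x$, the manifold is parametrized by $\Phi(v)=x+v+g(v)$, where $g\colon T_x\to T_x^\perp$, $g(0)=0$ and $\|Dg(v)\|\le\psi(|v|)$. In the first case take $\psi(r)$ to be $r$ plus the modulus of continuity of $Dg$. In the second take $\psi(r)=Cr^\alpha$ with $C\ge1$. In both cases $\psi(rt)\le2r\psi(t)$ for $r\ge1$, and
$$\xi:=\psi(\delta_+)\,\delta_+/\delta_-\to0 .$$
In particular $\delta_-\ge\delta_+^2$ eventually.

If $r\ge1$ and $|v|\le r\delta_+\le r_0$, then
$$|g(v)|_A\le2r\xi|v|/\delta_+\le2r\xi\min(r,|v|_A).$$
Moreover, each $y\in S\cap(x+rE_A)$ equals $\Phi(v)$ with $|v|\le r\delta_+$, and hence with $|v|_A\le r+2\xi r^2$. So for any fixed $\epsilon$ and $R$, the point $x$ is eventually $(\epsilon,R)$-flat.

The same bound gives $\mu(x+rE_A)\le Cr^{2d}J_A(x)$ for $1\le r\le r_0/\delta_+$, after decreasing $r_0$ if necessary. For larger $r$ this is trivial, because $J_A(x)\ge\delta_+^{2d}$. Thus $\operatorname{Far}\mu(x)\le CR^{2d-m}$. Both claims follow from (4) and (5), by letting $\delta_+\to0$ and then $\epsilon\to0$, $R\to\infty$.

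*A reduction for (b) and (c).* It suffices to work on one patch $Q$, with the measure $\sigma$. Given $\eta>0$, choose $q\in C_c(S)$ with $\int|p-q|\,d\sigma<\eta$. Choose also a compact $\sigma$-null set $Y$ with $\mu_\perp(\mathbb R^D\setminus Y)<\eta$. The measure $\nu=|p-q|\sigma+\mu_\perp|_{\mathbb R^D\setminus Y}$ has mass below $2\eta$. Outside $Y$,
$$|\mu-p(x)\sigma|\le\nu+\big(|q(\cdot)-q(x)|+|q(x)-p(x)|\big)\sigma .$$
Consider sequences $A_j$, $\epsilon_j\to0$ and $R_j\to\infty$ with $R_j\delta_+(A_j)\to0$. By (5), at the points that are $(\epsilon_j,R_j)$-flat for $A_j$,
$$\Delta_{A_j}\le e_j+C\big(|p-q|+\operatorname{Near}_j\nu+\operatorname{Far}_j\mu\big). \tag{13}$$
Here $e_j\colon Q\to[0,\infty]$ are Borel functions tending to $0$ at every point outside $Y$, because $x+R_jE_{A_j}$ eventually misses $Y$ and $q$ is continuous.

*Part (b).* Take any sequence $A_j$ satisfying the hypothesis, with $\delta_+(A_j)\to0$. Lemma 2.5(i) and a diagonal argument give $\epsilon_j$ and $R_j$ as above, with exceptional sets of measure tending to $0$. By (13), Lemma 2.6 and Markov's inequality,
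$$\limsup_j\sigma\{x\in Q:\Delta_{A_j}(x)>t\}\le C\eta/t .$$
Let $\eta\to0$. The sequence was arbitrary, so the convergence is uniform in $A$.

*Part (c).* Group the matrices into classes $2^{-j-1}<|\det A|\le2^{-j}$, and choose one $A_j$ from each nonempty class. Their ellipsoids decrease with $j$. If $A$ is in class $j$, nesting forces the singular values of $B=A^{-1}A_j$ to lie on one side of $1$, and hence in $[\frac12,2]$.

The family of all $K\circ B$, with $K\in\mathcal K$ and $B$ having singular values in $[\frac12,2]$, is tame, with modulus at most $2^d\omega(4\epsilon)$. Also $J_A\ge2^{-d}J_{A_j}$. So $\Delta_A$ is at most $2^d$ times the quantity $\Delta_{A_j}$ for this larger family. We may therefore restrict attention to the sequence $A_j$.

Put $\delta_j=\delta_+(A_j)$. Since $(c_1\delta_j^\kappa)^D\le2^{-j}$, every positive power of $\delta_j$ is summable. Take $\gamma$ from Lemma 2.5(ii), and set $\epsilon_j=\delta_j^\gamma$ and $R_j=\delta_j^{-\gamma}/4$. For large $n$, let $Q_n$ consist of the points of $Q$ outside the exceptional sets of that lemma for all $j\ge n$. By the Borel–Cantelli lemma, these sets exhaust $Q$ up to a null set.

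By Lemma 2.6, $\sum_{j\ge n}\int_{Q_n}\operatorname{Far}_j\mu\,d\sigma<\infty$. So $\operatorname{Far}_j\mu\to0$ almost everywhere on $Q_n$. Now (13) and Lemma 2.7 give
$$\sigma\{x\in Q_n:\limsup_j\Delta_{A_j}(x)>t\}\le C\eta/t .$$
Let $\eta\to0$, then $t\to0$ and $n\to\infty$. ∎

With $A=\delta\,\mathrm{Id}$ and Gaussian $K$, part (a) gives (1) on any $C^1$ manifold whose density is locally bounded above and away from zero. Tempczyk et al. (2022) state only the lower bound, but their proof uses both. The upper bound is needed, as the density proportional to $|y-x|^{-1/2}$ on an interval shows.

### 2.3 The LIDL algorithm

The estimators need no knowledge of $\tau_A$, because it is homogeneous in $A$.

**Corollary 2.1.** *Let $K$ be admissible. In each case of Theorem 2.1, with $p$ continuous at $x$ in case (a), the following limits hold in the corresponding sense at points where $p(x)>0$.*

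1. *For fixed distinct $\lambda_1,\dots,\lambda_n>0$ with $n\ge2$, the regression slope of $\log\rho_{\lambda_iA}(x)$ against $\log\lambda_i$ tends to $d-D$.*
2. *If $K$ is $C^1$ and $\{z\cdot\nabla K\}$ is tame, with $m>2d$ in case (a), then $\partial_\lambda\log\rho_{\lambda A}(x)|_{\lambda=1}\to d-D$.*
3. *For Gaussian noise and $A=\Sigma^{1/2}$, let $\Pi$ be the orthogonal projection onto $A^{-1}T_x$. Then*
$$A\nabla\log\rho_A(x)\to0,\qquad\mathrm{Id}+A\nabla^2\log\rho_A(x)A-\Pi\to0 .$$
*In particular, $D+\operatorname{tr}(\Sigma\nabla^2\log\rho_A)+|A\nabla\log\rho_A|^2\to d$.*

*Proof.* For the first claim, use $\tau_{\lambda A}=\lambda^{d-D}\tau_A$.

For the second, the derivative equals $-D-\int(z\cdot\nabla K)\,d\mu\big/\int K\,d\mu$, where $z=A^{-1}(x-y)$. Apply the theorem to both kernels, and use $\int_Vz\cdot\nabla K=-d\int_VK$.

For the third, apply the theorem to the Gaussian density $\phi$ and its first and second derivatives. On $V=A^{-1}T_x$ we have $\int_V\nabla\phi=0$ and $\int_V\nabla^2\phi=(\Pi-\mathrm{Id})\int_V\phi$. ∎

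The second claim gives sufficient conditions of the kind requested by Leung et al. (2025). It covers, for example, all multivariate Student laws in cases (b) and (c). The third is FLIPD for an arbitrary covariance.

### 2.4 Viewing $A$ as a scale parameter

If each feature has its own noise scale, the slope contains more information than $d$. Let the columns of $U$ be an orthonormal basis of $T_x$. For $|I|=d$, let $U_I$ be the submatrix with rows in $I$.

**Corollary 2.2.** *Let $S$ be $C^s$, let the noise be Gaussian, and let $A_t=\operatorname{diag}(t^{a_1},\dots,t^{a_D})$, where $a_i>0$ and $\max_ia_i<s\min_ia_i$. For $p\sigma$-almost every $x$ there is a constant $b(x)$ such that, as $t\to0$,*
$$\log\rho_{A_t}(x)=-\Big(\min_{I:\,\det U_I\ne0}\ \sum_{i\notin I}a_i\Big)\log t+b(x)+o(1).$$

*Proof.* The matrices $A_t$ are nested, so Theorem 2.1(c) applies. A Gaussian integral and the Cauchy–Binet formula give
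$$\tau_{A_t}(x)=(2\pi)^{(d-D)/2}\Big(\sum_{|I|=d}(\det U_I)^2\prod_{i\notin I}t^{2a_i}\Big)^{-1/2}.$$
The nonzero terms with the smallest exponent dominate. ∎

Take $a_i=1+\theta$ on a set $\mathcal J$ of features and $a_i=1$ elsewhere, with $0<\theta<s-1$. The slope is then $d-D-\theta(|\mathcal J|-d_{\mathcal J})$, where $d_{\mathcal J}$ is the dimension of the projection of $T_x$ onto those features. So the slope also measures the number of local degrees of freedom in any group of features.

## 3. Behavior of the Estimate at Its Limits

We now test each restriction in Theorem 2.1 separately. Throughout this section $d<D$, the noise is Gaussian, and $\mu$ is normalized volume, so $p$ is constant.

### 3.1 A curved manifold at a fixed point

Let $S=\{(u,0,\dots,0,|u_1|^{1+\alpha}):u\in(-1,1)^d\}$ with $0<\alpha\le1$. Let $A=\operatorname{diag}(\delta_+,\dots,\delta_+,\delta_-)$ and $\xi=\delta_+^{1+\alpha}/\delta_-$. Substituting $u=\delta_+z$ gives
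$$\frac{\rho_A(0)}{p\,\tau_A(0)}=\mathbb E\exp\big(-\tfrac12\xi^2|Z_1|^{2+2\alpha}\big)+o(1),\qquad Z_1\sim\mathcal N(0,1).$$
This tends to $1$ if and only if $\xi\to0$, so the condition in (a) is exact. For $\alpha=1$ the manifold is analytic. Thus no amount of smoothness gives the estimate at every point once $\delta_-\le C\delta_+^2$.

### 3.2 Failure on a set of positive measure

**Proposition 3.1.** *Let $1\le s\le\infty$. Let $A_n$ be positive diagonal matrices with $\delta_+\to0$ and $\delta_-/\delta_+^s\to0$. For $s=\infty$, require the latter for every finite exponent. Then there are a $C^s$ manifold, a subset of positive measure, and a subsequence along which $\rho_{A_n}/\tau_{A_n}\to0$ on that subset.*

*Proof.* After passing to a subsequence and permuting coordinates, the first diagonal entry is $\delta_+$ and the last is $\delta_-$. Put $s_n=s$ if $s<\infty$, and $s_n=n$ otherwise.

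Let $\psi_n\ge0$ be smooth, $1$-periodic and nonzero, with support occupying a fraction at most $2^{-n-2}$ of each period. Choose $b_n>0$ so that $b_n\ell^{s_n-1}\psi_n(\cdot/\ell)$ has $C^{s_n-1}$ norm at most $2^{-n}$ for every $\ell\in(0,1]$. Thin the sequence again so that $\ell_n=\delta_+(A_n)/n$ satisfies $\ell_n\le1$ and
$$n\,\delta_-(A_n)\le b_n\ell_n^{s_n}\int_0^1\psi_n .$$
This is possible by the hypothesis, since $b_n$ and $\psi_n$ are already fixed.

Define an increasing $C^s$ function $g$ by $g(0)=0$ and $g'(t)=\sum_nb_n\ell_n^{s_n-1}\psi_n(t/\ell_n)$. Let $S=\{(u,0,\dots,0,g(u_1)):u\in(0,1)^d\}$. The supports of the summands cover at most half of $(0,1)$. If $u_1$ lies outside them, the tangent space at the corresponding point $x$ is $\mathbb R^d\times\{0\}$.

On the other hand, $g$ increases by at least $n\delta_-(A_n)$ over every interval of length $\ell_n$. Integrating out $u_2,\dots,u_d$ and splitting at $|t-u_1|=\ell_n$, we obtain
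$$\frac{\rho_{A_n}(x)}{\tau_{A_n}(x)}\le\frac C{\delta_+}\int\exp\Big(-\frac{(t-u_1)^2}{2\delta_+^2}-\frac{(g(t)-g(u_1))^2}{2\delta_-^2}\Big)dt\le C\Big(\frac1n+e^{-n^2/2}\Big).\qquad∎$$

For diagonal noise, the condition $\delta_-\ge c\,\delta_+^k$ is therefore necessary and sufficient for (b) to hold on all $C^k$ manifolds. Analyticity cannot be weakened to $C^\infty$, and (c) fails for $\kappa>s$. In each case even the $O(1)$ form of the estimate fails.

### 3.3 Noise that is not nested

On the unit circle take $A=O\operatorname{diag}(\delta,\delta^3)$, where $O$ is a rotation. If the long axis is tangent at $x$, then
$$\frac{\rho_A(x)}{\tau_A(x)}\le\frac C\delta\int_{\mathbb R}e^{-c\theta^4/\delta^6}\,d\theta\le C\delta^{1/2}.$$
By continuity and compactness, for each $\delta$ there are finitely many rotations such that every point has ratio at most $2C\delta^{1/2}$ for one of them. List these matrices for $\delta=2^{-1},2^{-2},\dots$ in order. Along the resulting sequence, $\rho_A/\tau_A\to p$ in probability by (b), while $\liminf\rho_A/\tau_A=0$ at every point. So nesting cannot be omitted from (c).

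## 4. Related Work

The closest results are those on isotropic noise. After Tempczyk et al. (2022), Kamkari et al. (2024) proved the derivative form of (1) on affine subspaces. Leung et al. (2025) extended it to smooth submanifolds, and also to uniform noise on balls. Tempczyk et al. (2024) analysed the bias through the heat equation. Seo et al. (2026) proved an $O(\delta^2)$ bias bound and minimax rates, and Brosse and Dalalyan (2026) obtained two-term expansions near boundaries and corners. These expansions are finer than (2) in their setting, and we do not reprove them. Stanczuk et al. (2024) and Osada (2026) use the score and its Jacobian to separate tangent from normal directions, which Corollary 2.1(3) does for general covariances.

For a kernel of fixed shape, limits like (2) are standard in density estimation on manifolds (Berry and Sauer, 2016; Berenfeld and Hoffmann, 2021; Wu and Wu, 2020). Blow-ups of submanifolds under one fixed group of anisotropic dilations appear in Magnani and Vittone (2008). The exponent in Corollary 2.2 corresponds to their pointwise degree. We know of no earlier result that is uniform over degenerating noise with moving axes.

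Two ideas in the proof are borrowed. Replacing a $C^k$ map by polynomials on small cubes follows Yomdin's approach to quantitative Sard theorems (Yomdin and Comte, 2004). The covering argument for nested sets in Lemma 2.7 is classical (Rivière, 1971).

## 5. Conclusions

The core estimate does not need isotropic or Gaussian noise. At typical points, the anisotropy it tolerates is determined by the smoothness of the manifold, and on analytic manifolds there is no limit.

Our results concern exact densities and a fixed ambient dimension. Two questions about almost-everywhere convergence remain open: whether (c) holds at the endpoint $\kappa=s$, and whether it holds for every nested family on an analytic manifold.
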